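# Local invariance without a manifold doubles the intrinsic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cloninger and Klock showed that ReLU nets learn a function of the projection onto a $d$-dimensional manifold in $\mathbb R^D$ at the $d$-dimensional rate. They attributed this to the target being constant in $D-d$ directions near each data point. We determine what this invariance is worth on its own, when the directions depend on the point in an arbitrary way. It still removes $D$ from the rate, but the effective dimension is not $d$. For $D\ge2d$ and every Hölder exponent, it lies between $2d-2\sqrt{2d}$ and $2d$, and it exceeds $d$ for all $d\ge3$. For anisotropic smoothness with freely varying orientation the doubling is exact: the best regression exponent valid in all ambient dimensions is $2/(2+2s)$, against $2/(2+s)$ for a fixed orientation, and least squares over ReLU nets attains it. Assuming invariance at every point of space does not restore the manifold rate. Assuming that the invariant flats form a foliation does, however fast their directions turn.

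**Keywords:** deep ReLU nets, intrinsic dimension, local invariance, anisotropic smoothness, minimax rates

## 1 Introduction

Most guarantees for deep networks in high dimensions assume that the data lie on a low-dimensional set. Cloninger and Klock [4] moved this assumption from the data to the target. They considered $f=g\circ\pi_{\mathcal M}$, where $\pi_{\mathcal M}$ projects onto a $d$-dimensional manifold and $g$ is $\alpha$-Hölder. On a full-dimensional tube around $\mathcal M$ they obtained, up to logarithms, networks of size $\varepsilon^{-d/\alpha}$ and the regression rate $N^{-2\alpha/(2\alpha+d)}$.

Their interpretation, spelled out in the journal version, is broader than their theorem. The target is constant along a $(D-d)$-dimensional disc through each point, and they single out this local invariance as the reason for the rate. Their proof, however, uses a net of the manifold and the regularity of its normal spaces. This leaves open whether the invariance suffices.

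### 1.1 Main goals

We keep the invariance and discard the manifold. Let $\mathcal A\subseteq[0,1]^D$ be the approximation domain. Our first model asks that each $x\in\mathcal A$ have a subspace $V_x$ of codimension $d$ with

$$f(x+v)=f(x)\qquad\text{for all } v\in V_x \text{ with } \|v\|_2\le r. \tag{1}$$

Our second model measures invariance by volume. For each $x\in\mathcal A$ and $\varepsilon\in(0,1]$ it asks for a convex set $B=-B\subseteq[-1,1]^D$ with

$$\operatorname{vol}(B)\ge c_0\varepsilon^{s}\qquad\text{and}\qquad |f(x+v)-f(x)|\le\varepsilon\quad\text{for all } v\in B. \tag{2}$$

The subspaces and the sets are unknown, and nothing is assumed about their dependence on $x$. We seek the optimal approximation and estimation exponents.

### 1.2 Motivating examples

**Projection models.** A target of [4], extended to $\mathbb R^D$ from a slightly wider tube, satisfies (1) with $V_x$ the normal space at $\pi_{\mathcal M}(x)$. Multi-index functions satisfy (1) with constant $V_x$.

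**Perturbations that preserve the label.** Each input may have its own linear space of irrelevant perturbations, such as changes to the background of an image. Condition (1) expresses this without a latent parametrization of the inputs.

**Anisotropic smoothness.** Suppose that $|f(x+\sum_it_iu_i)-f(x)|\le\sum_i|t_i|^{\beta_i}$ for an orthonormal frame $(u_i)$ depending on $x\in\mathcal A$. Then (2) holds with $s=\sum_i1/\beta_i$. For a constant frame, a histogram with about $\varepsilon^{-s}$ boxes gives the classical rate $N^{-2/(2+s)}$.

### 1.3 Contributions

Call $\nu$ the effective dimension if about $\varepsilon^{-\nu/\alpha}$ bits are needed to describe an $\alpha$-Hölder target on $\mathcal A$ to accuracy $\varepsilon$. For $D\ge2d$ we prove the following.

| Assumption | Effective dimension | Result |
|---|---|---|
| (1) holds on $\mathcal A$, $\alpha>0$ | between $2d-2\sqrt{2d}$ and $2d$ | Theorem 5 |
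| (1) holds on all of $\mathbb R^D$, $\alpha\le1$ | between $\frac43d-O(d^{2/3})$ and $2d$ | Theorem 6 |
| the discs form a $C^1$ foliation, $\alpha\le1$ | $d$ | Theorem 7 |

Under (2), the worst exponent over all ambient dimensions is exactly $2s$ (Theorem 9). It is attained by ReLU nets with $O(\varepsilon^{-2s})$ free parameters, and the exponent of their total size does not involve $D$ (Theorem 8). The same doubling governs the minimax regression rates (Theorems 10 and 11).

The lower bounds are our main contribution. They show that local invariance explains why $D$ is absent from the rates of [4], but not why the exponent is $d$. The latter is due to the normal discs being disjoint.

### 1.4 Related work

The projection model has been extended to transformers [12], and estimators for it have been studied in [8, 17, 18]. In particular, Wu and Maggioni [18] reach the intrinsic rate in polynomial time under a rank condition on a vector-valued link. These works all assume a manifold of positive reach. Other target-driven notions of dimension use fixed axes [13], finitely many regions with few active coordinates [7], a compositional form [10], or a symmetry group [3]. We know of no published minimax rates for (1) or (2).

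Our proofs borrow several ideas.

- The lower bounds need many pairs of flats that meet only within each pair. This resembles the minimal distance problem for points and lines. We take the rescaling of lattice configurations from Hunter, Pohoata, Verstraete and Zhang [6], the use of number fields of large degree from Pohoata [11], and the restriction to a sphere from Behrend [1].
- The upper bound intersects two invariance sets. Certificates are compared in this way in query complexity [2], and kernels are compared pairwise in adaptive estimation [5].
- Our networks distinguish cliques from colourings through the relaxation of Lovász [9], as Tardos [14] did in circuit complexity.
- Theorem 7 uses a polynomial Jacobian, as in Weyl's tube formula [16].

### 1.5 Organization of the paper

Section 2 collects preliminaries. Sections 3 and 4 state the approximation and estimation results, and Sections 5 and 6 prove them. Section 7 proves an auxiliary statement from ReLU calculus.

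### 1.6 General notation

A flat is an affine subspace. We write $[n]=\{1,\dots,n\}$, $(t)_+=\max\{t,0\}$, $a\wedge b=\min\{a,b\}$ and $\operatorname{clip}(t)=(t)_+\wedge1$. The open Euclidean ball is $B_r(x)$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius product and norm. The relation $\le$ and the norm $\|\cdot\|_\infty$ are entrywise, and $\succeq$ is the semidefinite order.

Unless stated otherwise, constants in $\lesssim$ may depend on the model parameters, including $D$, and on fixed exponents. They never depend on $f$, $\mathcal A$, $\varepsilon$ or $N$. Asymptotic bounds refer to small $\varepsilon$ and large $N$.

## 2 Preliminaries

### 2.1 Entropy and cells

For $\alpha,L>0$ put $\ell=\lceil\alpha\rceil-1$. The Hölder ball $\mathcal C^\alpha(L)$ consists of the functions $f:\mathbb R^D\to[0,1]$ whose derivatives of orders $1,\dots,\ell$ are bounded by $L$ and whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$. A *model* is a collection of pairs $(f,\mathcal A)$, where $f:\mathbb R^D\to[0,1]$ and $\mathcal A\subseteq[0,1]^D$ are Borel.

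**Definition 1.** The entropy $\mathcal E(\varepsilon)$ of a model is the least value of $\log|\mathcal G|$ over sets $\mathcal G$ of Borel functions $[0,1]^D\to[0,1]$ such that every pair $(f,\mathcal A)$ has some $G\in\mathcal G$ with $\sup_{\mathcal A}|f-G|\le\varepsilon$.

Let $\mathcal N(\delta,\mathcal F)$ be the covering number of $\mathcal F$ in the uniform norm on $[0,1]^D$. If a family $\mathcal F$ of networks approximates every target to accuracy $\varepsilon$, then $\log\mathcal N(\varepsilon,\mathcal F)\ge\mathcal E(2\varepsilon)$. Lower bounds on $\mathcal E$ therefore apply to every architecture.

**Definition 2.** A matrix $M\in\mathbb R^{D\times D}$ is an *$\varepsilon$-cell* of $f$ at $x$ if $|f(x+v)-f(x)|\le\varepsilon$ whenever $\|Mv\|_\infty\le1$. Its *cost* is
$$\kappa(M)=\prod_{i=1}^D\big(1+\lfloor4D\|M^\top e_i\|_1\rfloor\big).$$
We call $f$ *$(\varepsilon,K)$-invariant on $\mathcal A$* if it has an $\varepsilon$-cell of cost at most $K$ at each point of $\mathcal A$.

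Suppose that $f\in\mathcal C^\alpha(L)$ with $\alpha\le1$ satisfies (1), and let $h=(\varepsilon/L)^{1/\alpha}$. Take as rows of $M$ an orthonormal basis of $V_x^\perp$ multiplied by $\sqrt d/h$ and one of $V_x$ multiplied by $\sqrt D/r$. This is an $\varepsilon$-cell with

$$\kappa(M)\le\big(1+4\sqrt d\,D^{3/2}/h\big)^d\big(1+\lfloor4D^2/r\rfloor\big)^{D-d}. \tag{3}$$

Suppose instead that (2) holds. By John's ellipsoid theorem, $B$ contains a centred orthogonal box of comparable volume. Its half-sides are at most $\sqrt D$, so it gives an $\varepsilon$-cell with

$$\kappa(M)\lesssim\varepsilon^{-s}. \tag{4}$$

### 2.2 ReLU calculus

The *size* of a ReLU net is its number of nonzero weights and biases. We use the usual rules for composition and parallelization [4, Section 2.2]. The maximum of $m$ numbers is computed exactly with size $O(m)$ and depth $O(\log m)$. On a fixed bounded range, a product is computed to accuracy $\xi$ with size $O(\log(1/\xi))$ [19, Proposition 3].

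For parameters $\theta=(w_l,a_l,M_l)_{l\in[m]}$ with $w_l\in[0,1]$, define the network

$$F_\theta(z)=\max_{l\in[m]}\Big(w_l-\big(2\|M_l(z-a_l)\|_\infty-1\big)_+\Big)_+ . \tag{5}$$

It has size $O(D^2m)$.

**Lemma 3.** Let $M_l$ be an $\varepsilon$-cell of $f$ at $a_l$ and let $w_l=f(a_l)$. Then $F_\theta\le f+\varepsilon$ everywhere, and $F_\theta(z)\ge f(z)-\varepsilon$ if $\|M_l(z-a_l)\|_\infty\le1/2$ for some $l$.

For arbitrary parameters, if all entries of $z,\theta,\theta'$ are bounded by $B\ge1$, then $|F_\theta(z)-F_{\theta'}(z)|\le7DB\|\theta-\theta'\|_\infty$.

*Proof.* The $l$th term is at most $w_l$, and it equals $w_l$ if $\|M_l(z-a_l)\|_\infty\le1/2$. It vanishes unless this norm is below $1$, and in that case $|w_l-f(z)|\le\varepsilon$. The last claim follows from the triangle inequality. ∎

For a symmetric matrix $X$, let $X^+$ be obtained by replacing its negative eigenvalues by zero. The next lemma is proved in Section 7.

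**Lemma 4.** For $\zeta\in(0,1/2)$ there is a ReLU net of size $O(n^3\log^2(n/\zeta))$ that computes $X^+$ to Frobenius error $\zeta$ for all symmetric $X\in\mathbb R^{n\times n}$ with $\|X\|_F\le1$.

## 3 Approximation theory

### 3.1 Model (1): invariance along discs

**Model A.** Fix $1\le d<D$, $\alpha,L>0$ and $r\in(0,\infty]$. The target belongs to $\mathcal C^\alpha(L)$ and satisfies (1) at every $x\in\mathcal A$.

For $d\ge3$ put

$$\nu_d=\max_{c\in[d-1]}\frac{c\,(2d-c+1)}{c+1}=\max_{c\in[d-1]}\Big(2d-c-\frac{2(d-c)}{c+1}\Big).$$

The choice $c=2$ gives $\nu_d\ge(4d-2)/3>d$. The choice $c=\lfloor\sqrt{2d}\rfloor$ gives $\nu_d>2d-2\sqrt{2d}$.

**Theorem 5.** Model A satisfies
$$\mathcal E(\varepsilon)\lesssim\varepsilon^{-2d/\alpha}\log^2(1/\varepsilon).$$
If $d\ge3$ and $D\ge2d$, then for every $0<\nu<\nu_d$, and even for $r=\infty$,
$$\mathcal E(\varepsilon)\gtrsim\varepsilon^{-\nu/\alpha}.$$

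**Proof sketch.** If two targets satisfy (1) at $x$, their difference is constant on a disc of codimension at most $2d$. A fixed set of about $h^{-2d}$ points comes within $h$ of every such disc, so Taylor data on this set determine $f(x)$.

For the lower bound we construct $h^{-\nu}$ points $x_i$ and flats $V_i,W_i$ through $x_i$ such that $V_i$ stays $4h$ away from $W_j$ whenever $i\ne j$. The points can then be labelled arbitrarily. A high value at $x_i$ is extended along $V_i$, and a low value along $W_i$.

The targets in this construction need not satisfy (1) where they pass between the two values. One might therefore hope that invariance at every point restores the exponent $d$. This fails for large $d$.

**Theorem 6.** There is an absolute constant $C$ with the following property. Let $\alpha\le1$, $D\ge4d/3$ and $\nu'_d:=\frac43d-Cd^{2/3}>0$. The submodel of Model A in which (1) holds at every $x\in\mathbb R^D$, with $r=\infty$, satisfies $\mathcal E(\varepsilon)\gtrsim\varepsilon^{-\nu'_d/\alpha}$.

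In both constructions the flats cross one another. Once crossings are excluded, the exponent of [4] returns, and no analogue of the reach is needed.

**Theorem 7.** Let $f\in\mathcal C^\alpha(L)$ with $\alpha\le1$, and let an open set $\Omega$ contain the closed $r$-neighbourhood of $\mathcal A$. Let $x\mapsto V_x$ be a $C^1$ field of subspaces of codimension $d$ on $\Omega$. Assume that $V_y=V_x$ and $f(y)=f(x)$ whenever $y\in x+V_x$ and the segment $[x,y]$ lies in $\Omega$.

Then a ReLU net of size $\lesssim\varepsilon^{-d/\alpha}\log(1/\varepsilon)$ approximates $f$ on $\mathcal A$ to accuracy $\varepsilon$. The model formed by these pairs has $\mathcal E(\varepsilon)\lesssim\varepsilon^{-d/\alpha}\log^2(1/\varepsilon)$. The constants depend only on $D,\alpha,L,r$, and not on the field.

This exponent is optimal, since the model contains the Hölder functions of $d$ coordinates.

### 3.2 Model (2): invariance on convex sets

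**Model B.** Fix $s>0$ and $c_0\in(0,1]$. The target satisfies (2) for every $x\in\mathcal A$ and $\varepsilon\in(0,1]$.

The upper bound follows from a statement at a single scale, whose constants are absolute.

**Theorem 8.** Let $K\ge2$ be an integer and let $\varepsilon\in(0,1/2)$. There is a family $\mathcal F_{K,\varepsilon}=\{\Phi_\theta:\theta\in\Theta\}$ of ReLU nets with values in $[0,1]$, continuously parametrized by a compact box $\Theta$ of dimension $O(D^2K^2)$, with the following properties.

1. If $f$ is $(\varepsilon,K)$-invariant on $\mathcal A$, then $\sup_{\mathcal A}|f-\Phi_\theta|\le4\varepsilon$ for some $\theta$.
2. $\log\mathcal N(\varepsilon^2,\mathcal F_{K,\varepsilon})=O\big(D^2K^2\log(DK/\varepsilon)\big)$.
3. Every $\Phi_\theta$ has size $O\big(D^3K^8\varepsilon^{-1}\log^3(K/\varepsilon)\big)$.

By (3), the theorem covers Model A with $\alpha\le1$. For fixed $d$ and $r>4D^2$, all its bounds are then polynomial in $D$.

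**Proof sketch.** We cannot cover $\mathcal A$ by its cells, as is done in [4]. For example, if $\mathcal A$ is a sphere and the cells are tangent slabs of width $h$, a cover needs about $h^{-(D-1)/2}$ of them.

Instead we select $O(K^2)$ cells whose union contains *most of every cell*. The resulting network $F_\theta$ may be wrong at $x$, but it is nearly correct on most of the unknown cell around $x$. We evaluate it at the points $x+y_i-y_j$ for fixed vectors $y_1,\dots,y_n$. A fixed decoder then recovers $f(x)$ from this matrix of values.

**Theorem 9.** Model B satisfies $\mathcal E(\varepsilon)\lesssim\varepsilon^{-2s}\log(1/\varepsilon)$ for every $D$. If $D\ge6$, then also $\mathcal E(\varepsilon)\gtrsim\varepsilon^{-2s(1-3/\sqrt D)}$.

## 4 Implications for empirical risk minimization

### 4.1 Regression

We observe $N$ independent copies of $(X,Y)$, where $X\in\mathcal A$ almost surely and $Y=f(X)+\zeta$ with $\zeta$ standard normal and independent of $X$. The minimax risk of a model is
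$$\mathfrak R_N=\inf_{\hat f}\ \sup\ \mathbb E\big(\hat f(X)-f(X)\big)^2 .$$
The supremum runs over the pairs $(f,\mathcal A)$ and all laws of $X$ on $\mathcal A$.

**Theorem 10.** In Model A, let $d\ge3$, $D\ge2d$ and $0<\nu<\nu_d$. Then
$$N^{-\frac{2\alpha}{2\alpha+\nu}}\lesssim\mathfrak R_N\lesssim\Big(\frac{\log^2N}{N}\Big)^{\frac{2\alpha}{2\alpha+2d}}.$$
The upper bound holds for all $d<D$. For the submodel of Theorem 6, the lower bound holds with $\nu'_d$ in place of $\nu$.

**Theorem 11.** In Model B, let $\varepsilon=(\log N/N)^{1/(2+2s)}$ and let $K\asymp\varepsilon^{-s}$ be given by (4). The least squares estimator $\hat\Phi$ over $\mathcal F_{K,\varepsilon}$ satisfies
$$\mathbb E\big(\hat\Phi(X)-f(X)\big)^2\lesssim\Big(\frac{\log N}{N}\Big)^{\frac1{1+s}}.$$
Conversely, for $D\ge6$,
$$\mathfrak R_N\gtrsim N^{-\frac1{1+s}-\frac3{\sqrt D}}.$$
The lower bound holds even if $X$ is uniform on a known set $\mathcal A$ of volume $1-o(1)$.

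Thus, for every $s>0$, the largest exponent valid in all ambient dimensions is exactly $1/(1+s)$. For $\alpha\le1$, Model A is contained in Model B with $s=d/\alpha$. Hence $\hat\Phi$ also attains the upper bound of Theorem 10 in that range.

### 4.2 Statistical context and limitations

In the projection model, not knowing the invariant directions costs only logarithmic factors [4]. Theorems 10 and 11 show that it doubles the dimension when the directions are unconstrained. With curved invariance sets the dependence on $D$ returns altogether (Remark 13).

Several questions remain open. We do not determine the exact exponent of Model A for fixed $d$, and we have no nontrivial lower bound for $d\le2$. For invariance at every point, a gap remains between the factors $4/3$ and $2$. The lower bounds of Theorem 10, unlike that of Theorem 11, use designs concentrated on sets of small volume. Theorem 8 has the optimal entropy exponent, but we do not claim that its total size is optimal. Finally, as in [4], we do not address the cost of finding the empirical risk minimizer.

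## 5 Proofs for Section 3

### 5.1 Proof of Theorem 5

All our lower bounds rest on the following configuration.

**Lemma 12.** Let $1\le c<d$ be integers, let $D_0=2d-c$, and let $\nu<c(D_0+1)/(c+1)$. For all sufficiently small $h$ the following hold.

(a) There are $m\ge h^{-\nu}$ points $x_i\in[1/4,1/2]^{D_0}$ and flats $V_i,W_i$ of codimension $d$ through $x_i$ with
$$\operatorname{dist}(V_i,W_j)\ge4h\qquad\text{for } i\ne j.$$
One of the coordinates takes only $o(1/h)$ values on $\bigcup_iV_i$.

(b) There is a set $Y\subset[0,1]^d$ with $|Y|\ge h^{-cd/(c+1)}$ such that each $y\in Y$ lies on a flat of codimension $c$ at distance at least $4h$ from $Y\setminus\{y\}$.

*Proof.* Put $k=d-c$, so that $D_0=2k+c$. Fix a large integer $n$, on which constants may depend, and let $q\ge2$ be an integer.

*Step 1: arithmetic.* Let $\tau=2^{1/n}$. The ring $\mathbb Z[\tau]$ has the basis $1,\tau,\dots,\tau^{n-1}$. Write $\lambda(\beta)$ for the coefficient of $1$ in $\beta$.

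Suppose that $\beta\ne0$ has coefficients bounded by $R$. Its algebraic norm is a nonzero integer and its conjugates have modulus at most $2nR$. Hence

$$|\beta|\ge(2nR)^{-(n-1)}. \tag{6}$$

For an integer array $p=(p_{at})$ with $a\in[k]$ and $0\le t<n$, define $\iota(p),\iota^*(p)\in\mathbb Z[\tau]^k$ by
$$\iota(p)_a=\sum_tp_{at}\tau^t,\qquad\iota^*(p)_a=\sum_tp_{at}\tau^{n-t}.$$
The number $\lambda(\tau^{n-t+t'})$ is $2$ if $t=t'$ and $0$ otherwise. Therefore

$$\lambda\big(\iota^*(\xi)\cdot\iota(p)\big)=2\langle\xi,p\rangle. \tag{7}$$

*Step 2: the flats.* On arrays with entries in $\{0,\dots,q^c-1\}$, the squared Frobenius norm takes at most $nkq^{2c}$ values. So it is constant on some set $S$ of such arrays with $|S|\gtrsim q^{c(nk-2)}$.

Expand $p\in S$ in base $q$ as $p=\sum_{u=0}^{c-1}q^u\xi_u$, where $\xi_u$ has entries in $\{0,\dots,q-1\}$. Let $A(p)$ be the $c\times k$ matrix with rows $\iota^*(\xi_0),\dots,\iota^*(\xi_{c-1})$.

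Let $T$ be the set of vectors $b=(b_0,\dots,b_{c-1})\in\mathbb Z[\tau]^c$ whose entries have coefficients in $\{0,\dots,q^{c+1}-1\}$ and satisfy $\lambda(b_u)=0$. Then $|T|=q^{c(c+1)(n-1)}$. For $i=(p,p',b)\in S\times S\times T$ set
$$\begin{aligned}x_i&=(\iota(p),\iota(p'),b),\\ V_i&=x_i+\{(v,0,A(p)v):v\in\mathbb R^k\},\\ W_i&=x_i+\{(0,v,-A(p')v):v\in\mathbb R^k\}.\end{aligned}$$

*Step 3: disjointness.* Let $j=(\bar p,\bar p',\bar b)$. Every difference of a point of $V_i$ and a point of $W_j$ has the form

$$\big(e,\ e',\ \Delta+A(p)e-A(\bar p')e'\big) \tag{8}$$

with $e,e'\in\mathbb R^k$, where
$$\Delta=b-\bar b+A(p)\,\iota(\bar p-p)+A(\bar p')\,\iota(p'-\bar p')\in\mathbb Z[\tau]^c.$$
By (7), and because all elements of $S$ have the same norm,
$$\sum_{u=0}^{c-1}q^u\lambda(\Delta_u)=2\langle p,\bar p-p\rangle+2\langle\bar p',p'-\bar p'\rangle=-\|p-\bar p\|_F^2-\|p'-\bar p'\|_F^2 .$$
So $\Delta=0$ forces $p=\bar p$ and $p'=\bar p'$, and then $b=\bar b$. The entries of $\Delta$ have coefficients $O(q^{c+1})$. For $i\ne j$, inequality (6) therefore gives $\|\Delta\|_2\gtrsim q^{-(c+1)(n-1)}$.

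*Step 4: rescaling.* Divide the first $2k$ coordinates by $8nq^c$ and the last $c$ by $8nq^{c+1}$. Then add $1/4$ to every coordinate. The points now lie in $[1/4,1/2]^{D_0}$.

In (8), the matrices become $A(\cdot)/q$, with entries at most $2n$, and $\Delta$ becomes a vector of norm $\gtrsim q^{-(c+1)n}$. Hence $\operatorname{dist}(V_i,W_j)\ge c_*q^{-(c+1)n}$ for $i\neq j$, with a constant $c_*>0$. Take the largest $q$ for which this bound is at least $4h$. Then $h\asymp q^{-(c+1)n}$.

*Step 5: counting.* We have $|S|\gtrsim h^{-\sigma_n}$ and $|T|\gtrsim h^{-\sigma'_n}$, where $\sigma_n\to ck/(c+1)$ and $\sigma_n'\to c$ as $n\to\infty$. Since
$$\frac{2ck}{c+1}+c=\frac{c(D_0+1)}{c+1}>\nu,$$
a large $n$ gives $m=|S|^2|T|\ge h^{-\nu}$. Coordinate $k+1$ takes at most $q^{cn}=o(1/h)$ values on $\bigcup_iV_i$. This proves (a).

For (b), keep only the indices with one fixed $p'$. Their points $x_i$ and flats $V_i$ lie in a common translate of a $d$-dimensional coordinate subspace, in which $V_i$ has codimension $c$. Since $x_j\in W_j$, we have $\operatorname{dist}(x_j,V_i)\ge4h$ for $j\ne i$. There are $|S||T|$ such points, which suffices for large $n$ because $ck/(c+1)+c>cd/(c+1)$. ∎

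**Proof of the lower bound in Theorem 5.** Apply Lemma 12(a) with a maximizing $c$. We extend all objects to $\mathbb R^D$ by ignoring the last $D-D_0$ coordinates.

Let $\varrho$ be a smooth probability density supported in the unit ball of $\mathbb R^{D_0}$, and put $\varrho_h=h^{-D_0}\varrho(\cdot/h)$. For $\omega\in\{0,1\}^m$ let $U_\omega$ be the $2h$-neighbourhood of $\bigcup_{i:\omega_i=1}V_i$, and define

$$f_\omega=\gamma\,\varrho_h*\mathbf 1_{U_\omega}. \tag{9}$$

This function vanishes at distance at least $3h$ from the selected flats. Consequently,

$$\begin{aligned}&f_\omega=\gamma\ \text{ within distance } h \text{ of } V_i&&\text{if }\omega_i=1,\\ &f_\omega=0\ \text{ within distance } h \text{ of } W_i&&\text{if }\omega_i=0.\end{aligned} \tag{10}$$

Its derivatives of order $j$ are $O(\gamma h^{-j})$, uniformly in $\omega$. So $f_\omega\in\mathcal C^\alpha(L)$ for $\gamma=c_1h^\alpha$ with a small constant $c_1\le1$.

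The sets $C_i=B_{h/2}(x_i)\times[0,1]^{D-D_0}$ are disjoint. By (10), $f_\omega=\gamma\omega_i$ on $C_i$, and (1) holds there with $r=\infty$, using the direction of $V_i$ or of $W_i$. We obtain $2^m$ targets at mutual distance $\gamma$ on $\mathcal A=\bigcup_iC_i$. Hence $\mathcal E(\gamma/3)\ge m\log2\gtrsim\gamma^{-\nu/\alpha}$. ∎

**Proof of the upper bound in Theorem 5.** We may assume $h<r\le1$. Consider all discs of radius $r$ and codimension at most $2d$ centred in $[0,1]^D$. Some $h^{-O(1)}$ of them approximate all the others to Hausdorff distance $h/2$. The $h/2$-neighbourhood of each has volume $\gtrsim h^{2d}$. Uniform sampling from $[-2,3]^D$ and a union bound give a set $Z$ with
$$|Z|\lesssim h^{-2d}\log(1/h)$$
that comes within $h$ of every such disc.

A *code* assigns a multiple of $h^\alpha$, of modulus at most $L+1$, to each $z\in Z$ and each multi-index of order at most $\ell$. A function *matches* the code if each corresponding derivative is within $h^\alpha$ of its assigned value. Every $f\in\mathcal C^\alpha(L)$ matches some code. The logarithm of the number of codes is $\lesssim h^{-2d}\log^2(1/h)$.

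Suppose that $f,f'\in\mathcal C^\alpha(L)$ match the same code and satisfy (1) at $x$ with subspaces $V,V'$. Then $f-f'$ is constant on the disc of radius $r$ around $x$ in $x+(V\cap V')$. Some point $y$ of this disc is within $h$ of some $z\in Z$. Taylor expansion at $z$ gives
$$|f(x)-f'(x)|=|f(y)-f'(y)|\lesssim h^\alpha .$$

For each code, let $G(x)$ be the largest value of $f'(x)$ over the $f'\in\mathcal C^\alpha(L)$ that match the code and satisfy (1) at $x$. Put $G(x)=0$ if there is no such $f'$. By the Arzelà–Ascoli theorem and compactness of the Grassmannian, the maximum exists and $G$ is upper semicontinuous.

Every target is within $O(h^\alpha)$, on its domain $\mathcal A$, of the function $G$ of a code that it matches. Take $h\asymp\varepsilon^{1/\alpha}$. ∎

**Remark 13.** Flatness is essential. Choose $m\asymp h^{-(D-1)/2}$ points $x_i$ on a sphere of radius $1/4$, at mutual distance at least $C\sqrt h$. Let $V_i$ and $W_i$ be the spheres of radius $1/8$ that touch it at $x_i$ from outside and from inside. The centres of $V_i$ and $W_j$ have squared distance $\frac1{16}+\frac34\|x_i-x_j\|_2^2$, so $\operatorname{dist}(V_i,W_j)\ge4h$ for $i\ne j$ and large $C$. Construction (9) then shows that invariance along spherical hypersurfaces allows effective dimension at least $(D-1)/2$.

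### 5.2 Proof of Theorem 6

By choosing $C$ large, we may assume that $d$ is large. Put
$$b=\lfloor d^{1/3}\rfloor,\qquad g=\Big\lfloor\frac{d-b^2}{3b^2+b}\Big\rfloor,\qquad k=gb^2 .$$
Then $3k+b^2+gb\le d$ and $k=d/3-O(d^{2/3})$. Apply Lemma 12(b) with $(b^2,b)$ in place of $(d,c)$. It gives $Y\subset[0,1]^{b^2}$ with $|Y|\ge h^{-b^3/(b+1)}$, together with a flat of codimension $b$ through each point.

*Step 1: one block.* Write $z\in\mathbb R^k$ as $(z^1,\dots,z^g)$ with $z^j\in\mathbb R^{b^2}$, and let
$$\psi(z)=\min_{j\in[g]}\big(1-\operatorname{dist}(z^j,Y)/h\big)_+ .$$
The set $\{\psi>0\}$ is the disjoint union of the sets $Q_y=\prod_jB_h(y^j)$ over $y\in Y^g$.

We claim that every $z$ lies on a flat $\Lambda(z)$ of codimension at most $b^2+gb$ with two properties: $\psi\le\psi(z)$ on $\Lambda(z)$, and $\Lambda(z)$ meets no $Q_y$ that does not contain $z$.

If $\psi(z)=0$, fix a component $z^j$ that attains the minimum and leave the others free. If $z\in Q_y$, again fix a minimizing component, and move each other component $z^j$ parallel to the flat through $y^j$. That component then stays at distance more than $3h$ from $Y\setminus\{y^j\}$. This proves the claim.

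*Step 2: four blocks.* For $x=(z_1,z_2,z_3,z_4)\in\mathbb R^{4k}$ put
$$a_1=\psi(z_1),\quad a_2=\psi(z_2),\quad b_1=1-\psi(z_3),\quad b_2=1-\psi(z_4),$$
$$G_0=\max\{a_1\wedge b_1,\ a_2\wedge b_2\},\qquad G_1=\max\{G_0,\ a_1\wedge a_2\}.$$
If $\psi(z_i)=0$ for some $i$, then $G_1=G_0$. So the two functions differ only on the disjoint open sets $Q_p=Q_{y_1}\times\dots\times Q_{y_4}$, indexed by $p=(y_1,\dots,y_4)\in Y^{4g}$.

For $\omega\in\{0,1\}^{Y^{4g}}$, let $G_\omega$ equal $G_{\omega_p}$ on each $Q_p$ and $G_0$ elsewhere. Since $G_0=G_1$ on each $\partial Q_p$, this function is $O(1/h)$-Lipschitz. It satisfies $G_\omega(p)=\omega_p$.

*Step 3: invariance at every point.* Fix $x$. Let $e=\omega_p$ if $x\in Q_p$, and let $e=0$ if $x$ lies in no $Q_p$. Moving a single block $z_i$ along $\Lambda(z_i)$ never enters a new set $Q_p$. Hence $G_\omega=G_e$ along any such move. Up to exchanging the indices $1$ and $2$ of $a$ and $b$, there are two cases.

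- Suppose that $G_e(x)=a_1\wedge b_1$. Move $z_2$. Then $a_2$ never exceeds its initial value, so neither does $G_e$. The unchanged term $a_1\wedge b_1$ keeps $G_e$ from falling.
- Suppose that $e=1$ and $G_1(x)=a_1\le a_2$. Move $z_3$. Only the term $a_1\wedge b_1$ changes, and it stays at most $a_1=a_1\wedge a_2$.

In both cases $G_\omega$ is constant on a flat through $x$ of codimension at most $3k+b^2+gb\le d$.

Since $4k\le D$, we can regard $G_\omega$ as a function on $\mathbb R^D$. The targets $f_\omega=c_1h^\alpha G_\omega$ belong to the submodel for small $c_1$. They take the values $0$ and $c_1h^\alpha$ in every possible pattern on $|Y|^{4g}\ge h^{-4kb/(b+1)}$ points. As $4kb/(b+1)=\frac43d-O(d^{2/3})$, the theorem follows. ∎

### 5.3 Proof of Theorem 7

We may assume $r\le1$. Cover $\mathcal A$ by $O(1)$ balls $B_{r/4}(x_0)$ with $x_0\in\mathcal A$, and fix one of them. The ball $B=B_r(x_0)$ is partitioned into *leaves* $(x+V_x)\cap B$. For $x\in B_{r/4}(x_0)$ and $h\le r/4$, let $\Sigma$ be the union of the leaves that meet $B_h(x)$. We claim that

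$$\operatorname{vol}(\Sigma)\gtrsim h^d. \tag{11}$$

Near any $x_1\in B$, the leaves are parametrized by
$$\Psi(a,y)=x_1+a+y+A(a)y .$$
Here $y\in V_{x_1}$, the parameter $a$ ranges over a small ball in $V_{x_1}^\perp$, and $A(a):V_{x_1}\to V_{x_1}^\perp$ is linear and $C^1$ in $a$. The image contains a neighbourhood of $x_1$. Since the leaves are disjoint, $\Psi$ is injective on $\Psi^{-1}(B)$. Its Jacobian
$$J(a,y)=\det\big(I+\partial_a(A(a)y)\big)$$
is a polynomial in $y$ of degree at most $d$.

A leaf that meets $B_h(x)$ is a $(D-d)$-dimensional ball of radius at least $r/2$, and $\Psi(a,\cdot)$ parametrizes it affinely. On a ball, the maximum modulus of a polynomial of degree at most $d$ is bounded by $C_D$ times its mean modulus. Thus, for such a leaf,
$$\int_{\{y:\Psi(a,y)\in B_h(x)\}}|J(a,y)|\,dy\lesssim h^{D-d}\int_{\{y:\Psi(a,y)\in B\}}|J(a,y)|\,dy .$$

Finitely many charts cover the closure of $B_h(x)$. Assign each leaf in $\Sigma$ to the first chart that contains it, integrate over $a$, and sum over the charts. The area formula gives $\operatorname{vol}(B_h(x))\lesssim h^{D-d}\operatorname{vol}(\Sigma)$, which is (11).

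Now take the leaves through $O(h^{-d}\log(1/h))$ independent uniform points of $B$. Apply (11) and a union bound over an $h$-net of $B_{r/4}(x_0)$. With positive probability, every point of $B_{r/4}(x_0)$ is within $2h$ of the part of a selected leaf that lies in $B_{r/2}(x_0)$.

At each point $a$ of these parts, (1) holds with radius $r/2$. Let $M_a$ be the $\varepsilon$-cell constructed for (3), and let $h$ be a small constant times $\varepsilon^{1/\alpha}$. The $2h$-neighbourhood of each part is then covered by $O(1)$ sets $\{z:\|M_a(z-a)\|_\infty\le1/2\}$.

Lemma 3 gives the network. Its parameters are $O(1/h)$, so rounding them to a grid of mesh $\varepsilon^{O(1)}$ gives the entropy bound. ∎

### 5.4 Proof of Theorem 8

All constants in this subsection are absolute. Put $n=32K^2$. The *matrix of a partition* of $[n]$ has $E_{ij}=1$ if $i$ and $j$ lie in the same class, and $E_{ij}=0$ otherwise.

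**Lemma 14 (Decoder).** For $\eta\in(0,1/4]$ there is a ReLU net $\Gamma:[0,1]^{n\times n}\to[0,1]$ of size $O(K^8\log^2(K/\eta))$ with the following properties. For the matrix $E$ of any partition into at most $K$ classes,
$$H\ge E\ \Longrightarrow\ \Gamma(H)=0,\qquad\langle H,E\rangle\le\frac{n^2}{8K^2}\ \Longrightarrow\ \Gamma(H)=1.$$
Moreover, $|\Gamma(H)-\Gamma(H')|\le CK^4\|H-H'\|_\infty+8\eta$ for all $H,H'$.

*Proof.* Refine the partition into at most $2K$ classes, each of size at most $n/K$. This preserves either hypothesis, and from now on $E$ denotes the refined matrix. Let $J$ be the all-ones matrix. The Cauchy–Schwarz inequality and the bound on the class sizes give

$$E\succeq\frac J{2K},\qquad\frac{n^2}{2K}\le\langle J,E\rangle=\|E\|_F^2\le\frac{n^2}K. \tag{12}$$

Consider the closed convex sets
$$\mathcal P=\{A=A^\top:A\succeq J/(2K)\},\qquad\mathcal Q=\{A:A\le H\}.$$
The metric projection onto $\mathcal Q$ is the entrywise minimum $A\wedge H$. The projection onto $\mathcal P$ is
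$$\Pi(A)=\frac J{2K}+\Big(\frac{A+A^\top}2-\frac J{2K}\Big)^+.$$
Put $A_0=\Pi(0)$, $A_{t+1}=\Pi(A_t\wedge H)$ and $T=256K^2$, and define
$$\rho(H)=\frac{16K^2}{n^2}\sum_{i,j}\Big((A_T-H)_{ij}-\frac1{16K}\Big)_+ .$$

*Suppose that $H\ge E$.* Then $E\in\mathcal P\cap\mathcal Q$. Let $\delta_t$ be the distance from $A_t$ to $\mathcal Q$. The projection inequalities give
$$\delta_{t+1}\le\delta_t,\qquad\|A_{t+1}-E\|_F^2\le\|A_t-E\|_F^2-\delta_t^2,\qquad\|A_0-E\|_F\le\|E\|_F .$$
Hence $\delta_T^2\le n^2/(KT)$. Since $(u-\frac1{16K})_+\le4K(u)_+^2$, we obtain $\rho(H)\le64K^2/T=1/4$.

*Suppose that $\langle H,E\rangle\le n^2/(8K^2)$.* Since $A_T\in\mathcal P$ and $E\succeq0$, (12) gives $\langle A_T,E\rangle\ge n^2/(4K^2)$. Summing only over the pairs with $E_{ij}=1$ yields
$$\rho(H)\ge\frac{16K^2}{n^2}\Big(\frac{n^2}{4K^2}-\frac{n^2}{8K^2}-\frac{n^2}{16K^2}\Big)=1.$$

It remains to implement $\rho$. For arbitrary $H,H'\in[0,1]^{n\times n}$, nonexpansiveness of projections gives
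$$\|A_t(H)-A_t(H')\|_F\le t\|H-H'\|_F,\qquad\|A_t\|_F\le(t+1)n .$$
So $\rho$ is $16K^2(T+1)$-Lipschitz for $\|\cdot\|_\infty$.

Use Lemma 4, after rescaling, to compute each application of $\Pi$ to error $\eta/T$. The errors add, because the exact steps are nonexpansive. We obtain a network $\tilde\rho$ of size $O(Tn^3\log^2(K/\eta))$ with $|\tilde\rho-\rho|\le\eta$. Take $\Gamma=\operatorname{clip}(4\tilde\rho-2)$. ∎

**Proof of Theorem 8.** Let $Q=[0,D]^D$. We use two consequences of $\kappa(M)\le K$. First,

$$\|Mv\|_\infty\le\tfrac K4\|v\|_\infty . \tag{13}$$

Second, $Q$ splits into at most $K$ classes such that $\|M(y-y')\|_\infty\le1/4$ within each class. To see this, cut the range of each coordinate of $My$ into half-open intervals of length $1/4$.

Put $m=96K^2$ and $R=\lceil D\log_2K\rceil+1$. The parameter $\theta$ consists of

- $m$ triples $(w_l,a_l,M_l)\in[0,1]\times[0,1]^D\times[-K,K]^{D\times D}$, which define $F_\theta$ by (5), and
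- shifts $y^b_i\in Q$ for $b\in[R]$ and $i\in[n]$.

The shifts would add $RnD$ free parameters. Step 2 shows that they can be drawn from a fixed list instead, so that $\Theta$ will contain only the triples.

*Step 1: covering most of every cell.* Let $f$ be $(\varepsilon,K)$-invariant on $\mathcal A$. Divide $[0,1]^D$ into $K^D$ equal cubes. Let $\mathcal A_0$ contain one point of $\mathcal A$ from each cube that meets $\mathcal A$. For $a\in\mathcal A_0$ choose an $\varepsilon$-cell $M_a$ of cost at most $K$, and put
$$S_a=\{z:\|M_a(z-a)\|_\infty\le1/4\}.$$

Let $y,y'$ be uniform on $Q$ and let $\tilde y$ be uniform on $[0,D+1]^D$, all independent. Let $\mu$ be the law of $\tilde y-y'$. For every $a\in[0,1]^D$, the law of $a+y-y'$ is at most $(1+1/D)^D\mu\le3\mu$.

Start with $U=\emptyset$. As long as some $a\in\mathcal A_0$ has $\mu(S_a\setminus U)>1/m$, add $S_a$ to $U$. This stops after at most $m$ steps. Define $F=F_\theta$ from the selected triples $(f(a),a,M_a)$, padded with zeros.

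*Step 2: choosing the shifts.* Draw $y_1,\dots,y_n$ independently and uniformly from $Q$. For $a\in\mathcal A_0$, call a pair $(i,j)$ *bad* if $a+y_i-y_j\in S_a\setminus U$. The expected number of bad pairs is at most
$$n+\frac{3n^2}m=\frac{n^2}{16K^2}.$$
Call the tuple $(y_i)$ *good* for $a$ if there are at most $n^2/(8K^2)$ bad pairs. By Markov's inequality, this has probability at least $1/2$.

We need one list of tuples that contains a good tuple for every $a$ and every target. For this we first arrange that only finitely many configurations occur. Round all entries of the points $a\in\mathcal A_0$ and of the matrices $M_a$ towards zero, to a fixed grid of mesh $(DK)^{-C}$. Rounding does not increase the cost. For large $C$ it changes $\|M_a(z-a)\|_\infty$ by at most $1/16$ on $[-D-1,D+2]^D$.

To leave room for this error, take $\mathcal A_0$ from a division into $(2K)^D$ cubes. Then carry out the selection of $U$, and define the classes of $Q$ and the bad pairs, with the rounded data. The network $F$ is still built from the unrounded triples.

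The event that a tuple is good now depends on at most $m+1$ rounded pairs $(a,M_a)$. There are $\exp(O(D^2K^2\log(DK)))$ such configurations. By Hoeffding's inequality, there is a fixed list of $O(D^2K^2\log(DK))$ tuples of which at least a third are good, in every configuration that can arise in Step 1.

Enlarge $R$ to $\lceil D\log_{3/2}(2K)\rceil+1$, and draw $R$ tuples from the list. Since $(2K)^D(2/3)^R<1$, some choice $(y^b_i)_{i\in[n]}$, $b\in[R]$, contains a good tuple for every $a\in\mathcal A_0$.

Join the tuples of the list by a piecewise linear path in $Q^n$, parametrized by $[0,1]$ with Lipschitz constant $(DK)^{O(1)}$. Each tuple $y^b$ is then selected by one real parameter. We add these $R$ parameters to the triples. The resulting box $\Theta$ has dimension $O(D^2K^2)$.

*Step 3: the network.* For $k=0,\dots,\lfloor1/\varepsilon\rfloor$ and $b\in[R]$ define
$$H^{k,b}_{ij}(x)=\operatorname{clip}\Big(k+1-\varepsilon^{-1}F_\theta(x+y^b_i-y^b_j)\Big),$$
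$$\Phi_\theta(x)=\operatorname{clip}\Big(\varepsilon\sum_k\max_{b\in[R]}\Gamma\big(H^{k,b}(x)\big)\Big),$$
where $\Gamma$ is the decoder with $\eta=\varepsilon^2/32$.

Let $x\in\mathcal A$, and let $a\in\mathcal A_0$ lie in the same cube. By (13), $\|M(x-a)\|_\infty\le1/8$ for every cell $M$ under consideration. For large $C$, replacing $a$ by its rounded value increases this bound to at most $3/16$. Let $E^b$ be the matrix of the partition of $(y_i^b)_i$ into the classes belonging to $a$.

If $E^b_{ij}=1$, the point $z=x+y^b_i-y^b_j$ satisfies $\|M_a(z-a)\|_\infty\le\frac14+\frac3{16}+\frac1{16}=\frac12$. So $|f(z)-f(a)|\le\varepsilon$, and Lemma 3 gives
$$F(z)\le f(a)+2\varepsilon .$$
If in addition the pair is not bad, the same estimate gives $\|M_l(z-a_l)\|_\infty\le1/2$ for some selected cell. Lemma 3 then gives
$$F(z)\ge f(a)-2\varepsilon .$$
This has two consequences.

- If $k\varepsilon\ge f(a)+2\varepsilon$, then $H^{k,b}\ge E^b$ for all $b$. So the $k$th summand is $0$.
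- If $(k+1)\varepsilon\le f(a)-2\varepsilon$, then $\langle H^{k,b},E^b\rangle\le n^2/(8K^2)$ for a good tuple $b$. So the $k$th summand is $1$.

Counting summands gives $|\Phi_\theta(x)-f(a)|\le3\varepsilon$. Since $|f(x)-f(a)|\le\varepsilon$, claim 1 follows.

*Step 4: complexity.* Lemmas 3 and 14 and the Lipschitz bound for the path give, on $[0,1]^D$,
$$|\Phi_\theta-\Phi_{\theta'}|\le(DK/\varepsilon)^{O(1)}\|\theta-\theta'\|_\infty+\varepsilon^2/2 .$$
A grid in $\Theta$ proves claim 2.

The network contains $Rn^2$ copies of $F_\theta$, each of size $O(D^2K^2)$, and $O(R/\varepsilon)$ copies of $\Gamma$. Since $R=O(D\log K)$, claim 3 follows. ∎

### 5.5 Proof of Theorem 9

The upper bound follows from (4) and Theorem 8.

For the lower bound put
$$d=\lfloor D/2\rfloor,\qquad c=\lfloor\sqrt{2d}\rfloor,\qquad\nu=2d-2\sqrt{2d}.$$
Lemma 12(a) applies, and

$$\frac\nu{2d}\ge1-\frac3{\sqrt D}. \tag{14}$$

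Use the functions (9) and the sets $C_i$ of Section 5.1. Let $C_0$ consist of the points of $[0,1]^D$ whose distinguished coordinate from Lemma 12(a) is at least $4h$ away from all its values on $\bigcup_iV_i$. Then $\operatorname{vol}(C_0)=1-o(1)$. Put $\mathcal A=C_0\cup\bigcup_iC_i$.

Around a point of $C_0$, each $f_\omega$ vanishes on a centred slab of half-width $h$. Around a point of $C_i$, by (10), it is constant on the $h/2$-neighbourhood of a flat of codimension $d$ through that point. In both cases $f_\omega$ is constant on $x+B$ for a symmetric convex set $B\subseteq[-1,1]^D$ of volume at least $c_2h^d$.

Choose $\gamma=(c_2h^d)^{1/s}$. For $\varepsilon\le\gamma$, this set $B$ satisfies (2). For $\varepsilon>\gamma$, the whole cube $[-1,1]^D$ does, because $0\le f_\omega\le\gamma$. So all pairs $(f_\omega,\mathcal A)$ belong to Model B, and
$$\mathcal E(\gamma/3)\ge h^{-\nu}\log2\gtrsim\gamma^{-s\nu/d}.$$
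Now apply (14). ∎

## 6 Proofs for Section 4

We use two standard tools. The first is an oracle inequality.

**Lemma 15** ([20, Lemma 4]). Let $f$ and all members of $\mathcal F$ map $[0,1]^D$ to $[0,1]$, and let $\hat f$ be a least squares estimator over $\mathcal F$. For every $\delta\in(0,1]$, with an absolute constant,
$$\mathbb E\big(\hat f(X)-f(X)\big)^2\lesssim\inf_{G\in\mathcal F}\mathbb E\big(G(X)-f(X)\big)^2+\frac{1+\log\mathcal N(\delta,\mathcal F)}N+\delta .$$

The second is a form of Assouad's lemma.

**Lemma 16.** Let $C_1,\dots,C_m$ be disjoint sets with $\mathbb P(X\in C_i)=p$. For $\omega\in\{0,1\}^m$, let $f_\omega$ equal $\gamma\omega_i$ on $C_i$ and vanish almost surely elsewhere. If $Np\gamma^2\le1$, then every estimator has risk at least $mp\gamma^2/16$ for some $\omega$.

*Proof.* If $\omega$ and $\omega'$ differ in one place, the laws of the sample have Kullback–Leibler divergence $Np\gamma^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. By [15, Theorem 2.12], every estimator of $\omega$ has expected Hamming error at least $m/4$ for some $\omega$.

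Given $\hat f$, estimate $\omega_i$ by the closer of $0$ and $\gamma$ in $L_2$ on $C_i$. Each wrong bit contributes at least $p\gamma^2/4$ to the loss. ∎

### 6.1 Proof of Theorem 10

Apply Lemma 15 to the finite class from Theorem 5, with $\delta=\varepsilon^2$. The risk is
$$\lesssim\varepsilon^2+N^{-1}\varepsilon^{-2d/\alpha}\log^2(1/\varepsilon).$$
The choice $\varepsilon=(\log^2N/N)^{\alpha/(2\alpha+2d)}$ gives the upper bound.

For the lower bound, take the targets of Section 5.1 with $h=N^{-1/(2\alpha+\nu)}$, and let $X$ be uniform on $\bigcup_iC_i$. Then $p=1/m\le h^\nu$ and $\gamma\le h^\alpha$, so $Np\gamma^2\le1$. Lemma 16 gives $\mathfrak R_N\gtrsim h^{2\alpha}$.

For the submodel, use the targets of Section 5.2 in the same way, with $X$ uniform on $Y^{4g}$. ∎

### 6.2 Proof of Theorem 11

By (4), Theorem 8 and Lemma 15 with $\delta=\varepsilon^2$, the risk of $\hat\Phi$ is
$$\lesssim\varepsilon^2+N^{-1}\varepsilon^{-2s}\log(1/\varepsilon).$$
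This is the claimed bound.

For the converse, take the targets of Section 5.5 and let $X$ be uniform on $\mathcal A$. Then $p\asymp h^{D_0}$ and $\gamma^2\asymp h^{2d/s}$. Choose $h$ to be a small constant times $N^{-1/(D_0+2d/s)}$, so that $1\lesssim Np\gamma^2\le1$. Lemma 16 gives $\mathfrak R_N\gtrsim h^{-\nu}/N$. By $D_0\le2d$ and (14),
$$\frac{\nu}{D_0+2d/s}\ge\frac\nu{2d}\cdot\frac s{1+s}\ge\frac s{1+s}-\frac3{\sqrt D}.$$
Hence $\mathfrak R_N\gtrsim N^{-1/(1+s)-3/\sqrt D}$. ∎

## 7 Appendix: an additional result from ReLU calculus

**Proof of Lemma 4.** We use the Newton–Schulz iteration for the matrix sign. Let $\varphi(z)=(3z-z^3)/2$, $Z_0=X$ and $Z_{t+1}=\varphi(Z_t)$. The polynomial $\varphi$ is odd and maps $(0,1]$ to itself. On that interval,
$$\frac{1-\varphi(z)}{\varphi(z)}=\frac{1-z}z\cdot\frac{2-z-z^2}{3-z^2}\le\frac23\cdot\frac{1-z}z .$$
So its $t$th iterate satisfies $z(1-\varphi^{\circ t}(z))\le(2/3)^t$. Applying this to the eigenvalues of $X$ gives
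$$\big\|X^+-\tfrac12X(I+Z_t)\big\|_F\le\sqrt n\,(2/3)^t .$$
Thus $t=O(\log(n/\zeta))$ steps give error at most $\zeta/2$.

Replace each scalar product by a ReLU net of accuracy $\xi$. On matrices of operator norm at most $2$, this causes an error $O(n^3\xi)$ per step, and $\varphi$ is $8$-Lipschitz there in the operator norm. By induction, the accumulated error is $O(8^tn^3\xi)$ as long as this quantity is below $1$.

A choice $\xi=(\zeta/n)^{O(1)}$ therefore makes the final implementation error at most $\zeta/2$ in the Frobenius norm. There are $O(tn^3)$ scalar products, each of size $O(\log(n/\zeta))$. ∎
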